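# Selfish Drivers in Informal Transit: Rider Heterogeneity, Fleet Size and the Price of Anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

When minibus drivers choose routes selfishly, Jalota and Tsao (2026) bound the ratio of optimal to equilibrium performance by $2$ for driver profit and by $1+\kappa$ for rider throughput. Here $\kappa$ is the ratio of the largest to the smallest per-rider profit. We strengthen these bounds in two ways.

First, we allow arbitrary rider preferences over routes and times, drivers restricted to subsets of routes, and a planner who assigns riders as well as drivers. Provided that no seat acceptable to an unserved rider goes empty, the throughput bound is unchanged. The tight profit bound becomes $1+\chi$, where $\chi$ is the largest ratio of per-rider profits between routes acceptable to the same rider.

Second, for identical drivers and heterogeneous riders who each have one route and a linear waiting cost, we show that the worst case cannot persist as the fleet size varies. For every interval of fleet sizes, weighted log-uniformly, we find the exact worst-case geometric mean of the profit ratio. It is always below $2$, and it tends to $e^{1/e}\approx1.445$ as the interval widens. The corresponding throughput bound is always below $1+\kappa$. It is tight for $\kappa\ge e$, where it tends to $\kappa$, and on short intervals for smaller $\kappa$.

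## 1 Introduction

In many cities, public transport is supplied by independent minibus drivers who decide which route to work. A driver compares average earnings across routes and ignores the passengers taken from other drivers. Vehicles may therefore stand idle on a lucrative route while riders elsewhere go unserved.

Jalota and Tsao (2026), henceforth JT, quantify this loss in a model that combines driver route choice with Vickrey's bottleneck model of rider queuing. They prove a price of anarchy (PoA) of $2$ for cumulative driver profit and a bound of $1+p_{\max}/p_{\min}$ for rider throughput, where $p_i$ is the per-rider profit on route $i$.

Both constants are tight, but the results have two limitations. The proofs rest on a closed-form demand function, which requires riders with identical costs, uniformly distributed desired arrival times and no choice of route. In addition, the tight examples are tuned to one fleet size, although fleets change and may be poorly measured. Indeed, JT's case study considers fleets of 100 to 2,000 drivers. We therefore ask: *do the guarantees survive general rider behavior, and how much inefficiency can one system sustain over a range of fleet sizes?*

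**Our Contributions:** In Section 4, we extend the guarantees to riders with arbitrary preferences over routes and times, drivers with restricted route sets, and a planner who also schedules riders. Riders need only use acceptable seats, and leave none empty while they go unserved. The throughput bound persists. The profit bound of $2$ persists when routes that share riders have equal per-rider profits, and we find its exact replacement otherwise (Theorem 1).

In Section 5, we return to identical drivers and riders tied to one route. We derive the monotonicity properties of demand for heterogeneous riders with linear waiting costs (Proposition 2). We then bound the geometric mean of the efficiency ratio over fleet sizes in $[D_0,LD_0]$ by an explicit constant $\Gamma_\kappa(L)<1+\kappa$ (Theorem 2). Profit corresponds to $\kappa=1$, and throughput to $\kappa=p_{\max}/p_{\min}$. The table gives rounded values, all of which are tight.

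| | $L\downarrow1$ (JT) | $L=2$ | $L=5$ | $L=20$ | $L\to\infty$ |
|---|---|---|---|---|---|
| Profit | 2 | 1.84 | 1.68 | 1.57 | $e^{1/e}$ |
| Throughput, $\kappa=3$ | 4 | 3.77 | 3.56 | 3.36 | 3 |

For profit, the bound is tight for every $L$. For throughput, we prove tightness except when $1<\kappa<e$ and $L$ exceeds an explicit threshold (Proposition 3). Section 6 shows that $\Gamma_1(L)$ is also the exact profit bound under fare optimization in JT's model. The appendix contains the proofs of Propositions 2 and 3.

## 2 Related Literature

Factor-two guarantees are known for many games in which agents share rewards, including those of Vetta (2002) and Marden and Wierman (2013). JT attribute a continuum version, under a rate-monotonicity assumption, to Li et al. (2026). Theorem 1 makes no monotonicity assumption on demand. Its proof combines the usual deviation inequality with the classical argument that a maximal matching has at least half the maximum size.

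After JT, the closest work is that of Courcoubetis and Dimakis (2020), who prove a PoA of $2$ for linear resource allocation games with identical players who queue. They show that equilibrium value equals the optimal value for the players who are not waiting, and they identify this mass by a tangency condition. Lemma 1 is an inequality version of that description for nonlinear demand and other objectives. The same tangency appears in our lower bound. All the guarantees above concern one population size at a time.

The idea that selfish behavior is far from its worst case at most population sizes goes back to Friedman (2004) in selfish routing. Colini-Baldeschi et al. (2020) and Cominetti et al. (2019) study how the routing PoA depends on traffic volume. These works concern latency minimization, whereas our drivers share revenue.

Finally, Proposition 2 uses the optimal transport formulation of bottleneck equilibria (Iryo and Yoshii 2007, Akamatsu et al. 2021). Its proof is a lattice argument in the tradition of comparative statics for assignment markets (Shapley 1962, Demange and Gale 1985).

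## 3 Model

We recall JT's model (Section 3.1), generalize it (Section 3.2), and define efficiency over a range of fleet sizes (Section 3.3).

### 3.1 Driver Payoffs and Equilibrium Notion

A mass $D>0$ of drivers serves $n$ routes, with allocations in $\Omega(D)=\{\mathbf x\ge0:\sum_ix_i=D\}$. Vehicles have capacity $F$. Route $i$ has one-way travel time $l_i$ and per-rider profit $p_i>0$, and it carries $\Lambda_i^M(x_i)$ riders. Write
$$P_i(x)=p_i\Lambda_i^M(x),\qquad \pi_i(x)=P_i(x)/x,\qquad \pi_i(0)=\lim_{x\downarrow0}\pi_i(x).$$
Cumulative profit is $P=\sum_iP_i$, and throughput is $R=\sum_i\Lambda_i^M$. An allocation is an *equilibrium* if every used route maximizes $\pi_i(x_i)$, in which case this maximum equals $P(\mathbf x)/D$. We denote the set of equilibria by $\Omega^{Eq}(D)$.

In JT's demand class $\mathcal L_V$, desired arrival times are uniform on an interval of length $\Delta$. Earliness and lateness cost $\eta_E$ and $\eta_L$ per unit time, and an undelayed minibus trip is cheaper than the outside option by $S_i\ge0$.

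**Definition 1 (Regularity).** A function $f:[0,\infty)\to[0,\infty)$ is *regular* if $f(0)=0$, $f$ is non-decreasing, and $f(x)/x$ is bounded and non-increasing.

Demands in $\mathcal L_V$ are regular (JT, Corollaries 1 and 2). Taking $S_i=0$ shows that $\mathcal L_V$ contains $\min\{ax,\Lambda\}$ for all $a,\Lambda>0$.

Under regular demand each $\pi_i$ is continuous, and any maximizer of $\sum_i\int_0^{x_i}\pi_i$ is an equilibrium. We discard routes whose demand is identically zero and assume that some route remains. Then each $\pi_i$ is positive everywhere.

### 3.2 General Riders and Drivers

Rider types form a compact metric space $\Theta$ with a finite Borel measure $m$. A *slot* $(i,t)$ consists of a route and an arrival time in a compact interval $T$. A closed set $\mathcal A\subseteq\Theta\times[n]\times T$ records the slots *acceptable* to each type, namely those it weakly prefers to its outside option when there is no queue.

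A unit of drivers on route $i$ supplies seats according to $\nu_i(dt)=\frac{F}{2l_i}dt$. Drivers belong to finitely many classes, each with its own mass and non-empty set of permitted routes.

A *plan* consists of an allocation of each class to its permitted routes, with route totals $x_i$, and a measure $\gamma$ on $\mathcal A$. The type marginal $\gamma_\Theta$ must be at most $m$, and the slot marginal on route $i$ at most $x_i\nu_i$. The plan has throughput $R=\gamma(\mathcal A)$ and profit $P=\int p_i\,d\gamma$.

**Definition 2 (Stable Plan).** A plan is *stable* if its slot marginals are $q(i,t)\,x_i\,\nu_i(dt)$ for a measurable load factor $q\in[0,1]$ such that:

1. There is a Borel set $U\subseteq\Theta$ with $\gamma_\Theta=m$ outside $U$, and $q=1$ on every slot acceptable to a type in $U$.
2. Each driver class uses only routes that maximize $\pi_i=p_i\int q(i,t)\,\nu_i(dt)$ among its permitted routes.

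Condition 1 says that unserved riders see no acceptable empty seat. It holds at rider equilibrium for any cost model in which minibuses with empty seats have no queue and indifferent riders board. On an unused route, $q$ is the load an entering driver would carry.

JT's equilibria are stable. On a route with unserved riders, their desired times lie in an interval $[t_B,t_C]$, and minibuses are full throughout $[t_B-S_i/\eta_E,\ t_C+S_i/\eta_L]$ (JT, Appendix B.1). The latter interval contains all their acceptable slots. On an unused route, the same holds in the limit defining $\pi_i(0)$.

### 3.3 Price of Anarchy over a Range of Fleet Sizes

In the setting of Section 3.1, the following notion lets us treat several objectives together.

**Definition 3 (Comparable Objective).** For $\kappa\ge1$, an objective $J(\mathbf x)=\sum_iJ_i(x_i)$ is *$\kappa$-comparable* if each $J_i$ is non-decreasing and, after multiplying $J$ by a positive constant, $J_i\le P_i\le\kappa J_i$ for all $i$.

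Profit is $1$-comparable, and throughput is $(p_{\max}/p_{\min})$-comparable. For demands in $\mathcal L_V$, total social welfare is $(1+\max_iS_i/p_i)$-comparable (JT, Appendix D.1).

**Definition 4 (Mean Ratio).** For $D_0>0$ and $L>1$, let
$$r_J(D)=\frac{\sup_{\mathbf y\in\Omega(D)}J(\mathbf y)}{\inf_{\mathbf x\in\Omega^{Eq}(D)}J(\mathbf x)},\qquad
\bar r_J(D_0,L)=\exp\left(\frac1{\ln L}\int_{D_0}^{LD_0}\ln r_J(D)\,\frac{dD}{D}\right).$$

Thus the planner re-optimizes at every fleet size, and drivers play the worst equilibrium at every fleet size. Appendix A.3 checks that $r_J$ is measurable.

## 4 Price of Anarchy Bounds for General Riders and Drivers

Let $\chi\ge1$ be the smallest number such that $p_i\le\chi p_j$ whenever some rider type has acceptable slots on both $i$ and $j$. In JT's model, $\chi=1$.

**Theorem 1 (PoA Upper Bounds for Stable Plans).** *In the model of Section 3.2, let $P,R$ be the profit and throughput of a stable plan, and $P^*,R^*$ those of any plan. Then*
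$$P^*\le(1+\chi)P,\qquad R^*\le\Big(1+\frac{p_{\max}}{p_{\min}}\Big)R.$$

**Proposition 1 (Tightness of the Profit Bound).** *For every $\chi\ge1$, the factor $1+\chi$ is best possible.*

Theorem 1 contains JT's Theorems 1 and 2, and their Proposition 3 shows that the throughput factor remains tight. The result is stronger even within their model, since the planner may now schedule riders.

*Proof of Theorem 1.* Let the stable plan have route totals $\mathbf x$, rider measure $\gamma$ and load factor $q$. Let the other plan have totals $\mathbf y$ and rider measure $\gamma^*$. Write $\gamma^*=\gamma^1+\gamma^0$, where $\gamma^1$ is the restriction to slots with $q=1$. Then
$$\int p_i\,d\gamma^1\le\sum_ip_iy_i\,\nu_i\{t:q(i,t)=1\}\le\sum_iy_i\pi_i\le\sum_ix_i\pi_i=P,$$
where the last inequality is Condition 2 summed over driver classes. Hence $\gamma^1$ has mass at most $P/p_{\min}\le(p_{\max}/p_{\min})R$.

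A type served by $\gamma^0$ accepts a slot with $q<1$, so it lies outside $U$. Therefore $\gamma^0_\Theta\le m|_{\Theta\setminus U}\le\gamma_\Theta$, and $\gamma^0$ has mass at most $R$. Let $p^+(\theta)$ be the largest per-rider profit among routes on which $\theta$ has an acceptable slot. Then
$$\int p_i\,d\gamma^0\le\int p^+\,d\gamma_\Theta\le\chi\int p_i\,d\gamma=\chi P.$$
Adding the contributions of $\gamma^1$ and $\gamma^0$ proves both bounds. ∎

*Proof of Proposition 1.* Take a unit mass of unrestricted drivers, an interval $T$ of length one, and $\delta\in(0,1)$. Three routes have per-rider profits $(1,\chi,1)$ and seat rates $F/(2l_i)$ equal to $(1/\delta,1/\delta,1)$. There are two unit masses of riders, both indifferent to arrival time. The first accepts routes 1 and 2 and prefers route 1. The second accepts only route 3.

Placing all drivers on route 1 is stable, with load factors $(\delta,0,1)$, earnings $(1,0,1)$ and profit $1$. Placing $\delta$ drivers on route 2 and the rest on route 3 earns $\chi+1-\delta$. Let $\delta\downarrow0$. ∎

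## 5 Price of Anarchy Bounds over a Range of Fleet Sizes

We now take identical drivers and riders tied to one route. We first show that heterogeneous riders generate regular demand (Section 5.1). We then state the bound (Section 5.2) and prove it (Section 5.3).

### 5.1 Minibus Demand with Heterogeneous Riders

Fix a route, with seat measure $\nu$ and rider measure $m$. Suppose each rider's cost is linear in waiting time. Let $\omega(\theta,t)$ be the longest wait that type $\theta$ accepts in order to arrive at time $t$, with negative values for unacceptable times. We assume only that $\omega$ is continuous. Desired arrival times, values of time, schedule penalties and outside options may thus all vary across riders.

A *rider equilibrium* at supply $x$ consists of a measure $\gamma$ on $\Theta\times T$, with marginals at most $m$ and $x\nu$, and a continuous waiting time $w\ge0$. With $u(\theta)=\max\{0,\max_t[\omega(\theta,t)-w(t)]\}$, it satisfies the following almost everywhere:

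- served riders have $\omega-w=u$;
- unserved riders have $u=0$;
- empty seats have $w=0$.

As in JT, ties are resolved in favor of the minibus: $\Lambda^M(x)$ is the largest mass served by a rider equilibrium.

**Proposition 2 (Regularity of Heterogeneous Demand).** *For every finite $m$ and continuous $\omega$, rider equilibria exist and $\Lambda^M$ is regular.*

The proof, in Appendix A.1, shows that adding either seats or riders cannot reduce ridership. Scaling then shows that ridership per driver cannot increase with supply.

### 5.2 Price of Anarchy for Profit and Throughput

Let $C_\kappa=e^{\kappa/e}$ for $1\le\kappa<e$, and $C_\kappa=\kappa$ for $\kappa\ge e$. In both cases $\kappa\le C_\kappa<1+\kappa$. For $z>0$, define
$$\psi(z)=\min\{1+z,\ \kappa(1+1/z)\},\qquad
\varphi(z)=\min\big\{1+z,\ \max\{\kappa(1+1/z),\,C_\kappa\}\big\}.$$
The function $\varphi$ rises from $1$ to a peak of $1+\kappa$ at $z=\kappa$, and then falls to $C_\kappa$. Set
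$$\Gamma_\kappa(L)=\max_{a>0}\ \exp\left(\frac1{\ln L}\int_a^{La}\ln\varphi(z)\,\frac{dz}{z}\right).$$

The derivative of this integral with respect to $\ln a$ is $\ln\varphi(La)-\ln\varphi(a)$. It is positive for $a<a_*$ and non-positive for $a>a_*$, where $a_*\in(\kappa/L,\kappa)$ is the unique solution of
$$1+a_*=\max\{\kappa(1+1/(La_*)),\,C_\kappa\}.\tag{1}$$
Hence $a_*$ attains the maximum. Since the integral vanishes as $a\downarrow0$,
$$\ln L\cdot\ln\Gamma_\kappa(L)=\int_0^\infty\big(\ln\varphi(La)-\ln\varphi(a)\big)_+\frac{da}{a}.\tag{2}$$
The shape of $\varphi$ also gives $\Gamma_\kappa(L)<1+\kappa$, with limits $1+\kappa$ as $L\downarrow1$ and $C_\kappa$ as $L\to\infty$.

For $\kappa<e$, let $z_-=C_\kappa-1$ and $z_+=\kappa/(C_\kappa-\kappa)$ be the two solutions of $\psi=C_\kappa$, and put $L_\kappa=z_+/z_-$. For $\kappa\ge e$, put $L_\kappa=\infty$. For example, $L_1\approx5.06$ and $L_2\approx21.1$.

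**Theorem 2 (Upper Bound on the Mean Ratio).** *In the model of Section 3.1 with regular demands, every $\kappa$-comparable objective $J$ satisfies*
$$\bar r_J(D_0,L)\le\Gamma_\kappa(L)\qquad\text{for all }D_0>0,\ L>1.$$

**Proposition 3 (Tightness of the Mean Ratio Bound).** *The constant $\Gamma_\kappa(L)$ is approached by instances with demands in $\mathcal L_V$ in each of the following cases:*

1. *Profit, with $\kappa=1$ and any $L>1$.*
2. *Throughput, with $p_{\max}/p_{\min}=\kappa$ and $1<L\le L_\kappa$. This includes every $L>1$ when $\kappa\ge e$.*
3. *The class of all $\kappa$-comparable objectives, with any $\kappa\ge1$ and $L>1$.*

For profit and $L\ge L_1$, the exact bound takes the form
$$\Gamma_1(L)=\exp\Big(\frac1e+\frac{c_0}{\ln L}\Big),\qquad c_0=2\int_{e^{1/e}-1}^1\Big(\ln(1+z)-\frac1e\Big)\frac{dz}{z}\approx0.242.$$
By Jensen's inequality, the log-uniform average of $1/r_P(D)$ is at least $1/\Gamma_1(L)$. The average share of optimal profit guaranteed to selfish drivers thus rises from $50\%$ toward $e^{-1/e}\approx69\%$ as the range widens.

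### 5.3 Proof of the Upper Bound

We first bound the ratios at all fleet sizes through one monotone function $H$. For profit under capacity-constrained demand, $H(s)$ can be read as the mass of idle drivers when a mass $s$ is working.

**Lemma 1 (Reduction to a Monotone Function).** *Under the assumptions of Theorem 2, there is a non-decreasing $H:(0,\infty)\to[0,\infty]$ such that, for every $D>0$,*
$$\ln r_J(D)\le\int_0^\infty\frac{\mathbf 1[s<D<\kappa(s+H(s))]}{s+H(s)}\,ds.$$
*The integrand is zero where $H=\infty$.*

*Proof.* Normalize $J$ so that $J_i\le P_i\le\kappa J_i$, and let $\bar v=\sup_{\mathbf y\ge0}J(\mathbf y)$. For $0\le v<\bar v$, define
$$Q(v)=\inf\Big\{\max_{i:y_i>0}\frac1{\pi_i(y_i)}\ :\ \mathbf y\ge0,\ J(\mathbf y)>v\Big\},\qquad N(v)=\int_0^vQ.$$
The function $Q$ is finite, non-decreasing and at least $1/\max_i\pi_i(0)>0$. Extend $N$ to $\bar v$ by its limit. Now fix $\mathbf y\in\Omega(D)$ and $\mathbf x\in\Omega^{Eq}(D)$.

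Number the routes used by $\mathbf y$ in non-increasing order of $\pi_i(y_i)$, and put $v_j=\sum_{i\le j}J_i(y_i)$. Keeping only the first $j$ routes of $\mathbf y$ shows that $Q(v)\le1/\pi_j(y_j)$ for $v<v_j$. Thus
$$N(v_j)-N(v_{j-1})\le\frac{J_j(y_j)}{\pi_j(y_j)}\le y_j.$$
Summing over $j$ gives $N(J(\mathbf y))\le D$.

Next let $J(\mathbf x)<v<\bar v$. Any $\mathbf y'$ with $J(\mathbf y')>v$ has $y_i'>x_i$ for some $i$, and on that route
$$\pi_i(y_i')\le\pi_i(x_i)\le P(\mathbf x)/D\le\kappa J(\mathbf x)/D.$$
Hence $Q(v)\ge D/(\kappa J(\mathbf x))>D/(\kappa v)$.

Every $v$ with $J(\mathbf x)<v<J(\mathbf y)$ therefore satisfies $N(v)<D<\kappa vQ(v)$, so
$$\ln\frac{J(\mathbf y)}{J(\mathbf x)}\le\int_0^{\bar v}\mathbf 1[N(v)<D<\kappa vQ(v)]\,\frac{dv}{v}.$$
Define
$$H(N(v))=vQ(v)-N(v)=\int_0^v\big(Q(v)-Q(v')\big)\,dv',$$
and set $H(s)=\infty$ for $s\ge N(\bar v)$. This function is non-negative and non-decreasing, and it does not depend on $D$. Substituting $s=N(v)$ turns $dv/v$ into $ds/(s+H(s))$, which proves the lemma. ∎

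We maximize over $H$ one level set at a time. The next lemma solves the problem for a single level. Write $|B|_{\log}=\int_Bdz/z$.

**Lemma 2 (Single-Level Bound).** *Let $0<a<b$, and define*
$$\ell(t)=\big|(t,\kappa(1+t))\cap(a,b)\big|_{\log},\qquad
K(\tau)=\int_0^\tau\frac{\ell(t)-\mathbf 1[a<\kappa(1+t)<b]}{(1+t)^2}\,dt.$$
*Then $K(\tau)\le(\ln\varphi(b)-\ln\varphi(a))_+$ for all $\tau\in[0,\infty]$.*

*Proof.* The function $\ell$ is Lipschitz, and almost everywhere
$$\ell'(t)=\frac{\mathbf 1[a<\kappa(1+t)<b]}{1+t}-\frac{\mathbf 1[a<t<b]}{t}.$$
Integration by parts gives
$$K(\tau)=\ell(0)-\frac{\ell(\tau)}{1+\tau}-\int_{(0,\tau)\cap(a,b)}\frac{dt}{t(1+t)}.\tag{3}$$
With $\ln^+=\max\{\ln,0\}$, we also have
$$\ell(0)=\ln^+\frac\kappa a-\ln^+\frac\kappa b,\qquad \ln\psi(z)=\ln\kappa+\ln\Big(1+\frac1z\Big)-\ln^+\frac\kappa z.$$
Hence $K(\infty)=\ln\psi(b)-\ln\psi(a)$. If this is positive, then $a<\kappa$, so $\psi(a)=\varphi(a)$. Since $\psi(b)\le\varphi(b)$, the claim holds at $\tau=\infty$.

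It remains to consider a maximizer $\tau$ of $K$ with $K(\tau)>\max\{0,K(\infty)\}$. If $\kappa(1+\tau)\le a$, then $K(\tau)=0$. If $\kappa(1+\tau)\ge b$, then $K$ is non-decreasing beyond $\tau$. Both are impossible, so $a<\kappa(1+\tau)<b$.

Near $\tau$ we thus have $\ell(t)=\ln\big(\kappa(1+t)/\max\{t,a\}\big)$, and $K'(\tau)=0$ gives $\ell(\tau)=1$. If $\tau<a$, then $\ell>1$ just to the right of $\tau$, which contradicts maximality. Therefore
$$a\le\tau<b,\qquad \kappa(1+1/\tau)=e.$$
In particular $\kappa<e$ and $1/(1+\tau)=1-\kappa/e$. As $b>\kappa$, Equation (3) yields
$$K(\tau)=\ln^+\frac\kappa a-\Big(1-\frac\kappa e\Big)-\ln\Big(1+\frac1a\Big)+\ln\frac e\kappa=\ln C_\kappa-\ln\psi(a).$$
Finally, $b>\kappa$ implies $\varphi(b)\ge C_\kappa$, and $\kappa(1+1/a)\ge e>C_\kappa$ implies $\psi(a)=\varphi(a)$. ∎

*Proof of Theorem 2.* Put $D_1=LD_0$ and
$$W(s,h)=\big|(s,\kappa(s+h))\cap(D_0,D_1)\big|_{\log},\qquad g(s,h)=\frac{W(s,h)}{s+h}.$$
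For fixed $s>0$, the function $g$ is absolutely continuous in $h$ and vanishes at $h=\infty$. Almost everywhere,
$$k(s,h):=-\partial_hg(s,h)=\frac{W(s,h)-\mathbf 1[D_0<\kappa(s+h)<D_1]}{(s+h)^2}.$$
This function vanishes unless $s<D_1$ and $s+h>D_0/\kappa$, and $|k|\le(1+\ln L)/(s+h)^2$. It is therefore integrable on $(0,\infty)^2$.

Because $H$ is non-decreasing, $\{s:H(s)\le h\}$ is an interval from $0$ to some $\sigma(h)\in[0,\infty]$. Lemma 1 and Fubini's theorem give
$$\int_{D_0}^{D_1}\ln r_J(D)\frac{dD}{D}\le\int_0^\infty g(s,H(s))\,ds=\int_0^\infty\!\int_0^{\sigma(h)}k(s,h)\,ds\,dh.$$
Under the substitution $s=ht$, the inner integral becomes $K(\sigma(h)/h)/h$, where $K$ is the function in Lemma 2 with $a=D_0/h$ and $b=La$. The right side is thus at most
$$\int_0^\infty\big(\ln\varphi(La)-\ln\varphi(a)\big)_+\frac{da}{a},$$
which equals $\ln L\cdot\ln\Gamma_\kappa(L)$ by (2). ∎

## 6 Fare Optimization

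JT also let the planner choose each fare, between the level giving zero per-rider profit and the level giving $S_i=0$. Let $P^{\mathrm{fare,opt}}(D)$ be the optimal profit over fares and allocations. Let $P^{\mathrm{fare,eq}}(D)$ be the highest equilibrium profit obtainable through fares alone. Their Theorem 5 shows that the worst ratio of these quantities is $2$. Below, fares may depend on $D$.

**Corollary 1 (Fare-Optimized Mean Ratio).** *In JT's fare optimization model, suppose some route admits a positive per-rider profit. The log-uniform geometric mean of $P^{\mathrm{fare,opt}}/P^{\mathrm{fare,eq}}$ over $[D_0,LD_0]$ is at most $\Gamma_1(L)$, and this bound is tight.*

*Proof.* Let $\hat P_i(x)$ be the maximum of route profit over fares. It is regular, being a maximum of regular functions with uniformly bounded initial slopes. The optimum of $\sum_i\hat P_i$ is $P^{\mathrm{fare,opt}}$.

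An equilibrium for the profits $\hat P_i$ remains an equilibrium, with the same profit, under fares attaining these maxima. At fixed fares all equilibria have equal profit (Appendix A.3). So $P^{\mathrm{fare,eq}}$ is at least the equilibrium value of $\sum_i\hat P_i$, and Theorem 2 gives the bound.

For tightness, the profit instances in Appendix A.2 have $p_i=1$, $S_i=0$ and demands $\min\{a_ix,\Lambda_i\}$. Realize them with $\Delta\ge1/\eta_E+1/\eta_L$. Lowering the per-rider profit to $p$ gives $S_i=1-p$. By JT's Proposition 1, the initial slope of demand is then
$$a_i\big(1+S_i(1/\eta_E+1/\eta_L)/\Delta\big)\le a_i(2-p).$$
Route profit is therefore at most $p\min\{a_i(2-p)x,\Lambda_i\}\le\min\{a_ix,\Lambda_i\}$. By Appendix A.3, no fare change raises equilibrium profit, so Proposition 3 applies. ∎

## 7 Conclusion and Future Work

The throughput guarantee for informal transit needs little from riders beyond their willingness to take acceptable empty seats. The profit guarantee also depends on whether riders can substitute between routes with different per-rider profits. With identical drivers and regular route-level demand, neither worst case persists across fleet sizes, and the exact profit constant over wide ranges is $e^{1/e}$.

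For throughput with $1<\kappa<e$ and $L>L_\kappa$, we have not found the exact constant. Over instances with $p_{\max}/p_{\min}\le\kappa$, our bounds place it between $\max\{\kappa,e^{1/e}\}$ and $e^{\kappa/e}$ as $L\to\infty$. It also remains open whether an analogue of Theorem 2 holds in the model of Section 3.2.

## References

- Akamatsu, T., Wada, K., Iryo, T., Hayashi, S. (2021). A new look at departure time choice equilibrium models with heterogeneous users. *Transportation Research Part B*. arXiv:2009.11037.
- Colini-Baldeschi, R., Cominetti, R., Mertikopoulos, P., Scarsini, M. (2020). When is selfish routing bad? The price of anarchy in light and heavy traffic. *Operations Research*.
- Cominetti, R., Dose, V., Scarsini, M. (2019). The price of anarchy in routing games as a function of the demand. arXiv:1907.10101.
- Courcoubetis, C., Dimakis, A. (2020). Closed non-atomic resource allocation games. arXiv:2007.08318.
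- Demange, G., Gale, D. (1985). The strategy structure of two-sided matching markets. *Econometrica*.
- Friedman, E. J. (2004). Genericity and congestion control in selfish routing. *IEEE Conference on Decision and Control*.
- Iryo, T., Yoshii, T. (2007). Equivalent optimization problem for finding equilibrium in the bottleneck model with departure time choices. *Mathematics in Transport*.
- Jalota, D., Tsao, M. (2026). Informal and privatized transit: Incentives, efficiency and coordination. arXiv:2602.10456, November 2026 version.
- Li et al. (2026). As cited in Jalota and Tsao (2026), Sections 2 and 4.2.
- Marden, J. R., Wierman, A. (2013). Distributed welfare games. *Operations Research*.
- Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.
- Shapley, L. S. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*.
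- Vetta, A. (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*.

## Appendix A: Proofs

### A.1 Proof of Proposition 2

We use Kantorovich duality (Santambrogio 2015, Chapter 1). For a continuous surplus on compact metric spaces with equal finite masses, the transport problem and its dual over continuous potentials attain the same optimal value.

For $\delta\ge0$, this gives
$$V(m,\nu,\delta):=\max_{\gamma_\Theta\le m,\ \gamma_T\le\nu}\int(\omega+\delta)\,d\gamma
=\min_{\substack{u,w\ge0\\u(\theta)+w(t)\ge\omega(\theta,t)+\delta}}\int u\,dm+\int w\,d\nu.$$
To obtain this form, add a dummy type of mass $\nu(T)+1$ and a dummy time of mass $m(\Theta)+1$, with zero surplus on all pairs involving a dummy. Every coupling places positive mass on the pair of dummies. Their optimal potentials therefore sum to zero, and both can be normalized to zero.

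The rider equilibrium conditions are the complementary slackness conditions for $V(m,x\nu,0)$. So equilibria exist, and their measures $\gamma$ are exactly the maximizers.

Let $M(m,\nu)$ be the largest mass of a maximizer at $\delta=0$, which is attained by weak compactness. If $\gamma_\delta$ is a maximizer at $\delta>0$, then
$$M(m,\nu)\le\frac{V(m,\nu,\delta)-V(m,\nu,0)}{\delta}\le\gamma_\delta(\Theta\times T).$$
Weak limit points of $\gamma_\delta$ as $\delta\downarrow0$ are maximizers at zero. Hence $M$ is the right derivative of $V$ in $\delta$ at zero.

Now let $\nu\le\nu'$. Take optimal dual solutions $(u,w)$ for $V(m,\nu,0)$ and $(u',w')$ for $V(m,\nu',\delta)$, and define
$$u_1=\max\{u,u'-\delta\},\quad w_1=\min\{w,w'\},\qquad u_2=\min\{u+\delta,u'\},\quad w_2=\max\{w,w'\}.$$
Considering the two possible values of $w_1$ shows that $u_1+w_1\ge\omega$. Considering those of $u_2$ shows that $u_2+w_2\ge\omega+\delta$. All four functions are non-negative, with $u_1+u_2=u+u'$ and $w_1+w_2=w+w'$. Therefore
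$$\begin{aligned}V(m,\nu',0)+V(m,\nu,\delta)&\le\int(u+u')\,dm+\int(w+w')\,d\nu+\int w_1\,d(\nu'-\nu)\\&\le V(m,\nu,0)+V(m,\nu',\delta),\end{aligned}$$
where the last step uses $w_1\le w'$. Rearranging, dividing by $\delta$ and letting $\delta\downarrow0$ gives $M(m,\nu)\le M(m,\nu')$. By symmetry, $M$ is also non-decreasing in $m$.

Thus $\Lambda^M(x)=M(m,x\nu)$ is non-decreasing. By scaling, $\Lambda^M(x)/x=M(m/x,\nu)$, which is non-increasing and at most $\nu(T)$. ∎

### A.2 Proof of Proposition 3

Scaling all rider and driver masses together preserves ratios, so we may take $D_0=a_*$.

**Case 1: $L\le L_\kappa$.** We claim that $\varphi=\psi$ on $[a_*,La_*]$. This is immediate for $\kappa\ge e$. For $\kappa<e$, the two functions agree on $(0,z_+]$. If $La_*>z_+$, then (1) would give $a_*=z_-$ and hence $L>L_\kappa$.

Let $0<\delta<\min\{1,a_*\}$. Take three routes with per-rider profits $(\kappa,\kappa,1)$ and demands
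$$\min\{x/\delta,\,1\},\qquad\min\{x/\kappa,\,La_*\},\qquad\min\{x,\,La_*\}.$$
For $D\in[a_*,La_*]$, the allocation $(\min\{D,\kappa\},(D-\kappa)_+,0)$ gives earnings $(\max\{\kappa/D,1\},1,1)$. It is an equilibrium, with throughput $\max\{1,D/\kappa\}$. The allocation $(\delta,0,D-\delta)$ has throughput $1+D-\delta$.

As $\delta\downarrow0$, the quotient converges uniformly to $\psi(D)$, so its geometric mean converges to $\Gamma_\kappa(L)$. When $\kappa=1$, throughput equals profit. This proves all three parts for $L\le L_\kappa$.

**Case 2: $L>L_\kappa$.** Here $\kappa<e$ and $a_*=z_-$. Put
$$c=\kappa/e,\qquad s_0=\frac{c}{1-c},\qquad\xi=L/L_\kappa>1.$$
The range of fleet sizes is $[z_-,\xi z_+]$. The inequalities $e^c\le1/(1-c)$ and $e^c\le1+(e-1)c$ give $z_-\le s_0$ and $es_0\le z_+$, respectively.

*Step 1: The limiting curves.* Define
$$G(s)=\begin{cases}1+s,&0\le s\le s_0,\\(1+s_0)(s/s_0)^c,&s_0\le s\le\xi s_0,\\\xi^c(1+s/\xi),&s\ge\xi s_0.\end{cases}$$
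This function is increasing, concave, continuously differentiable and $1$-Lipschitz. On its three pieces, $\kappa G/G'$ equals $\kappa(1+s)$, $es$ and $\kappa(\xi+s)$, so it is continuous and strictly increasing.

Let $s(D)$ solve $\kappa G/G'=D$, with $s(D)=0$ for $D\le\kappa$. Then
$$E(D):=G(s(D))=\begin{cases}\max\{1,D/\kappa\},&D\le es_0,\\(1+s_0)\big(D/(es_0)\big)^c,&es_0\le D\le e\xi s_0,\\\xi^{c-1}D/\kappa,&D\ge e\xi s_0.\end{cases}$$

Integrate $\ln G$ and $\ln E$ over $[z_-,\xi z_+]$ against $dD/D$. Their middle pieces contribute equally. In their last pieces, substitute $D=\xi z$. The factors $\xi^c$ then contribute $c\ln\xi\cdot\ln(z_+/s_0)$ and $c\ln\xi\cdot\ln(z_+/(es_0))$, respectively. What remains is the integral of $\ln(1+z)$ for $G$, and of $\ln\max\{1,z/\kappa\}$ for $E$, each over $[z_-,z_+]$. Consequently,
$$\int_{z_-}^{\xi z_+}\ln\frac{G(D)}{E(D)}\,\frac{dD}{D}=\int_{z_-}^{z_+}\ln\psi(z)\,\frac{dz}{z}+c\ln\xi=\ln L\cdot\ln\Gamma_\kappa(L).\tag{4}$$
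The last equality holds because $\varphi=\psi$ up to $z_+$ and $\varphi=e^c$ thereafter.

*Step 2: Finite instances.* Fix $0<\delta<z_-$ and let $n=\lceil\xi z_+/\delta\rceil$. Put $b_1=G(\delta)$ and $b_j=G(j\delta)-G((j-1)\delta)$ for $2\le j\le n$. These numbers are positive and non-increasing. Define
$$p_j=1,\qquad\Lambda_j^M(x)=b_j\min\{x/\delta,\kappa\},\qquad J_j(x)=b_j\min\{x/\delta,1\}.$$
The objective $J$ is $\kappa$-comparable, and it equals profit when $\kappa=1$.

Fix $D\in[z_-,\xi z_+]$. By placing at least $\delta$ drivers on each of the first $\lfloor D/\delta\rfloor$ routes, the planner obtains $J\ge G(D)-\delta$.

Now take an equilibrium with common earnings $\pi$. Routes with $b_j/\delta>\pi$ have more than $\kappa\delta$ drivers, and routes with $b_j/\delta<\pi$ have none. Routes with $b_j/\delta=\pi$ have at most $\kappa\delta$ drivers, who can be repacked in index order without changing earnings. So there is an equilibrium $\mathbf x$ in which every route before the last used route $j$ has at least $\kappa\delta$ drivers.

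If $j\ge2$, then
$$\kappa G((j-1)\delta)\le P(\mathbf x)=D\pi\le Db_j/\delta\le D\,G'((j-1)\delta).$$
Hence $(j-1)\delta\le s(D)$, which also holds when $j=1$. It follows that $J(\mathbf x)\le G(j\delta)\le E(D)+\delta$, and so
$$r_J(D)\ge\frac{G(D)-\delta}{E(D)+\delta}.$$
As $\delta\downarrow0$, the right side converges uniformly to $G/E$. Equation (4) completes parts 1 and 3. ∎

### A.3 Elementary Properties of Equilibria

**Comparison of earnings.** Let $\mathbf x$ and $\mathbf x'$ be equilibria with masses $D\le D'$, for non-increasing earning functions $\pi_i$ and $\tilde\pi_i\le\pi_i$, respectively. Denote their common earnings by $\pi$ and $\pi'$. Some route used by $\mathbf x'$ has $x_i'\ge x_i$, so
$$\pi'=\tilde\pi_i(x_i')\le\pi_i(x_i)\le\pi.$$
Taking $D=D'$ shows that equilibrium profit is unique, and that it cannot rise when the earning functions are lowered.

**Measurability of $r_J$.** The numerator of $r_J$ is non-decreasing in $D$. For the denominator, take $\tilde\pi_i=\pi_i$ and $D<D'$ above. If $\pi'<\pi$, then $\mathbf x\le\mathbf x'$. If $\pi'=\pi$, then every point on the segment from the coordinatewise minimum $\mathbf x\wedge\mathbf x'$ to $\mathbf x'$ is an equilibrium for its own mass, and one such point has mass $D$. In either case, $\mathbf x'$ dominates an equilibrium of mass $D$. The denominator is therefore non-decreasing as well, and $r_J$ is measurable.
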